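# Fork Without Fail: Exact Recovery of Many-to-One Mappings by Unconstrained Cycle-Consistent Training

Claude

*Autonomous unpublished manuscript*

## Abstract

CycleCVAE (Guo et al., 2021) learns a many-to-one mapping and its one-to-many inverse from unpaired data. For affine models, its local minima are known to recover the ground truth. That guarantee requires vanishing decoder variance and an exact distribution-matching constraint which, by assumption, already determines the many-to-one mapping. We remove both requirements. We replace the constraint with a convex penalty built from the distance matrices of unpaired minibatches. On whitened data whose two latent factors are independent, every second-order stationary point of the penalized loss is a global minimum and recovers the true surjection exactly. This holds for every decoder variance, latent dimension and positive penalty weight, whenever the surjection can be identified by any method. In contrast, every continuous divergence penalty that matches three moments can create exponentially many bad local minima. For factors that are only uncorrelated, we extend the constrained guarantee to all variances and latent dimensions, and show that meeting the constraint is NP-hard under randomized reductions. We also prove that the unpenalized loss has no bad local minima on any nondegenerate data.

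## 1 Introduction

Suppose that each $x\in\mathcal X$ determines some $y\in\mathcal Y$, that many $x$ share the same $y$, and that we observe samples from both domains but no matched pairs. Sentences and the knowledge graphs they describe are a standard example. Guo et al. (2021) proposed CycleCVAE for this setting. It learns a deterministic map $h^+:\mathcal X\to\mathcal Y$ and a stochastic inverse $h(y,z)$, where the latent $z$ carries whatever $h^+$ discards.

Their main result (Proposition 2 there) concerns data $x=Ay+Bu+c$ and affine $h,h^+$. It states that all local minima are global and recover the ground truth, provided that:

1. the decoder variance $\gamma$ tends to zero;
2. the dimension of $z$ is large enough;
3. the true surjection is the only affine map carrying the law of $x$ to that of $y$;
4. $h^+(x)$ is constrained to have exactly the law of $y$.

The last two conditions leave only one choice of $h^+$ on the data, so the guarantee applies once the many-to-one mapping has been found. Guo et al. suggest finding it through a divergence penalty. As we will see, doing so can destroy the guarantee.

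In Section 3 we develop a different penalty. The sum of the squared-distance matrices of two unpaired minibatches turns out to be an instrumental variable for regressing $y$ on $x$. This gives equations that are linear in $h^+$, and hence a convex penalty.

Section 4 contains the analysis. Our main result, Theorem 3, dispenses with conditions 1, 2 and 4 when $y$ and $u$ are independent. It also weakens condition 3 to one that is necessary. Without independence, Theorem 5 strictly extends the result of Guo et al. in its original setting, and Theorem 6 treats data that follow no model at all. Proofs are given in the supplementary materials.

## 2 Related Work

**Landscapes of Affine Autoencoders.** The absence of bad local minima is classical for linear autoencoders (Baldi and Hornik, 1989) and probabilistic PCA (Tipping and Bishop, 1999). It extends to affine VAEs (Dai et al., 2018; Lucas et al., 2019). For conditional VAEs, Zheng et al. (2022) count the active latent dimensions of global minima as $\gamma\to0$, and Dang et al. (2024) compute the global minima of the linear model at finite $\gamma$. Both assume that the conditioning variable is observed together with $x$. In cycle training it must be learned, and it couples the two losses. Our treatment of the decoder columns follows the earlier VAE analyses once this coupling has been resolved.

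**Identifiability from Unpaired Data.** Distribution matching determines a map only up to measure-preserving automorphisms (Moriakov et al., 2020). Gulrajani and Hashimoto (2022) use whitening and third moments to identify invertible linear maps. Sturma et al. (2023) and Timilsina et al. (2024) allow private components in both domains. The former require independent coordinates, and the latter give sufficient conditions for exact solutions of a non-convex matching problem to be correct. Shrestha et al. (2026) identify nonlinear bijections from Jacobian sparsity and one matched pair.

Closest to our penalty is the work of Syrota et al. (2026) on isometric bijections. They show that the map is identifiable exactly when the data have no symmetry. They give a non-convex objective that is exact under this condition, and a convex one that is exact under a stronger condition. Our Proposition 2 gives a convex objective that is exact under the symmetry condition alone, and it also covers many-to-one maps.

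**Borrowed Tools.** We use the reconstruction of a metric measure space from random distance matrices (Gromov, 1999; Vershik, 2004). The Laplace transforms of these matrices are multiplicative over product spaces, a fact exploited by Evans and Molchanov (2017). The conversion of a conditional moment restriction into a kernel loss follows Bierens (1982) and Muandet et al. (2020). Perturbing along a flat direction at a rank-deficient point is a familiar device for linear networks (Kawaguchi, 2016).

## 3 Model Development

We first recall the affine CycleCVAE loss and then construct the penalty.

### 3.1 Affine CycleCVAE Objective

Let $x\sim\rho^x$ lie in $\mathbb R^n$, with mean $c$ and covariance $\Sigma$ of rank $r$. Let $y\sim\rho^y$ lie in $\mathbb R^k$, with covariance $\Gamma$. We call the data *nondegenerate* if $\Gamma\succ0$ and $r\ge k$. The model is

$$\hat y=h^+(x)=Gx+b_y,\qquad h(y,z)=Fy+Vz+b_x,\qquad z\sim\mathcal N(0,I_m),$$

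with encoder $\mathcal N(\mu_z,\operatorname{diag}[s]^2)$, where $\mu_z=W_zx+b_z$ and $s_j>0$. In the notation of Guo et al., $(F,G,V)=(W_x,W_y,V_x)$ and $(n,k,m)=(r_x,r_y,r_z)$. Write $v_j$ for the columns of $V$, and set

$$\epsilon_x=x-F(Gx+b_y)-b_x,\qquad \epsilon_y=y-G(Fy+b_x)-b_y,\qquad K=\gamma I+GVV^\top G^\top .$$

Up to constants, and with both biases written out, their objective is $\ell_{\rm cycle}=\ell_x+\ell_y$, where

$$
\begin{aligned}
\ell_x&=\mathbb E\Big[\tfrac1\gamma\|\epsilon_x-V\mu_z\|^2+\|\mu_z\|^2\Big]+\sum_{j=1}^m\Big[s_j^2\big(1+\tfrac1\gamma\|v_j\|^2\big)-\log s_j^2-1\Big]+n\log\gamma,\\
\ell_y&=\mathbb E\big[\epsilon_y^\top K^{-1}\epsilon_y\big]+\log\det K .
\end{aligned}\tag{1}
$$

The variance $\gamma>0$ is fixed unless stated otherwise. A *second-order stationary point* (SOSP) has zero gradient and positive semidefinite Hessian. Every unconstrained local minimum is an SOSP.

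### 3.2 A Convex Substitute for Distribution Matching

Equip the domains with metrics $d_{\mathcal X}$ and $d_{\mathcal Y}$, taken to be Euclidean in the affine case. Draw a batch size $N\ge1$ with $\Pr[N=j]=2^{-j}$. Then draw $x_1,\dots,x_N\sim\rho^x$ and $y_1,\dots,y_N\sim\rho^y$, all independently, and define

$$H_{ij}=d_{\mathcal X}(x_i,x_j)^2+d_{\mathcal Y}(y_i,y_j)^2,\qquad \delta=h^+(x_1)-y_1 .$$

Let $(H',\delta')$ be an independent copy with the same $N$. Our penalty is

$$P(h^+)=\mathbb E\Big[e^{-\|H-H'\|_F^2/2}\,\delta^\top\delta'\Big]+\Big(\mathbb E\|h^+(x)\|^2-\mathbb E\|y\|^2\Big)_+^3 .\tag{2}$$

It uses no pairs and no knowledge of the law or dimension of $u$.

To see why an arbitrarily paired residual is informative, suppose that squared distances in $\mathcal X$ split into a $y$ part and an independent $u$ part. Then $H$ is unchanged when the observed $y_i$ are exchanged with the hidden matches of the $x_i$. At the true map, this exchange reverses the sign of $\delta$. Hence $\mathbb E[\delta\mid H]=0$, which is what the first term of (2) enforces. The second term removes the components of $h^+$ that these equations leave free.

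## 4 Formal Analysis

### 4.1 Ground-Truth Models

**Definition 1 (Affine Surjective Model).** Matched pairs satisfy $x=Ay+Bu+c$, where $[A,B]$ has full column rank and $(y,u)$ has zero mean and identity covariance. The model is

- *rigid* if $Wy+W'u\overset{d}{=}y$ forces $W=I$ and $W'=0$;
- *rigid up to relabeling* if the same equation forces $W'=0$;
- *asymmetric* if every orthogonal $Q$ with $Q(y,u)\overset{d}{=}(y,u)$ leaves the first $k$ coordinates unchanged;
- *independent* if $y$ and $u$ are independent.

The model of Guo et al. is the rigid case, after discarding any components of $u$ in the kernel of $B$. Rigidity implies both rigidity up to relabeling and asymmetry. Independence places no restriction on the dependence within $y$ or within $u$.

Asymmetry is strictly weaker than rigidity. For example, let $u_1,u_2$ be i.i.d. with skewness $\kappa\ne0$, and let $y$ be an independent copy of $(u_1+u_2)/\sqrt2$. This model is not rigid. Its third-moment tensor is diagonal with entries $(\kappa/\sqrt2,\kappa,\kappa)$, so every symmetry fixes $y$.

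The basic property of the penalty needs no affine structure.

**Proposition 2.** *For any laws $\rho^x,\rho^y$ with $\mathbb E\|y\|^2<\infty$, the penalty $P$ is convex and nonnegative on $L^2(\rho^x;\mathbb R^k)$. Suppose further that $(\mathcal X,d_{\mathcal X})$ is complete and separable, and that $\rho^x$ has full support. Let $g:\mathcal X\to\mathcal Y\subseteq\mathbb R^k$ be a Borel map with $g(x)\sim\rho^y$ such that*

*(a) $d_{\mathcal X}(x,x')^2=d_{\mathcal Y}(g(x),g(x'))^2+\omega(u(x),u(x'))$, where $d_{\mathcal Y},u,\omega$ are measurable and $u(x)$ is independent of $g(x)$;*

*(b) $g\circ\sigma=g$ for every measure-preserving isometry $\sigma$ of $\mathcal X$.*

*Then $P(h^+)=0$ if and only if $h^+=g$ almost surely.*

### 4.2 Global/Local Minima without the Constraint

Choose $L\in\mathbb R^{n\times r}$ with $LL^\top=\Sigma$, and define the whitened data $\xi$ by $x=c+L\xi$. This step uses only $\rho^x$.

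**Theorem 3.** *Assume an independent, asymmetric affine surjective model, and train on $\xi$ in place of $x$. For every $\gamma>0$, $m\ge0$ and $\nu>0$, the unconstrained loss $\ell_{\rm cycle}+\nu P$ attains its minimum, and every SOSP is a global minimum. At every such point,*

$$h^+(\xi)=y\ \text{ a.s.},\qquad LF=A,\qquad b_x=0,\qquad \operatorname{span}[LV]\subseteq\operatorname{span}[B].\tag{3}$$

*If also $\gamma<1$ and $m\ge r-k$, then $V$ has exactly $r-k$ nonzero columns, the encoder equals the prior on the remaining coordinates, and*

$$(LV)(LV)^\top=(1-\gamma)BB^\top,\qquad x=c+Ay+\frac{LV\mu_z}{1-\gamma}\ \text{ a.s.}\tag{4}$$

*Conversely, if an independent model is not asymmetric, then another independent model has the same $\rho^x,\rho^y$ and a different surjection.*

Thus, among independent models, the penalized loss succeeds whenever any method can. The second identity in (4) gives the implicit bijection between $x$ and $(y,\mu_z)$ sought by Guo et al., at finite $\gamma$.

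Exact distribution matching is generally infeasible for independently drawn finite samples. Our penalty has no such difficulty.

**Corollary 4.** *Under the assumptions of Theorem 3, replace each law by the empirical measure of $M$ i.i.d. samples, including in the whitening step. Almost surely, for all large $M$, every SOSP of the empirical loss is a global minimum. Along any sequence of such points, the learned maps $h^+$ and $h(\cdot,0)$, expressed in the original coordinates, converge to the true surjection and to $y\mapsto Ay+c$.*

### 4.3 Global/Local Minima of the Original Objective

We now drop independence and whitening, beginning with the constrained problem.

**Theorem 5.** *Assume an affine surjective model that is rigid up to relabeling. For every $\gamma>0$ and $m\ge0$, each local minimum of $\ell_{\rm cycle}$ subject to $\hat y\overset{d}{=}y$ is global. For some orthogonal $O$ with $Oy\overset{d}{=}y$, it satisfies*

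$$GA=O,\qquad GB=0,\qquad b_y=-Gc,\qquad F=AO^\top,\qquad b_x=c .$$

*Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $B$. Up to order, the nonzero columns of $V$ are $(\sigma_j^2-\gamma)^{1/2}q_j$ for those $j\le m$ with $\sigma_j^2>\gamma$, where the $q_j$ are corresponding orthonormal left singular vectors.*

For rigid models $O=I$. The conclusion of Guo et al. therefore holds exactly as soon as $m\ge r-k$ and $\gamma<\sigma_{\min}(B)^2$. Both inequalities are necessary for $\operatorname{span}[V]=\operatorname{span}[B]$. Neither is needed to exclude bad local minima or to recover $A$ and $c$.

Guo et al. (Section 4.2) also remark, without proof, that on general data the unconstrained loss has combinatorially many non-global local minima under broad conditions. On nondegenerate data it has none, even if the first two moments are matched through

$$P_2=\|\mathbb E\hat y-\mathbb Ey\|^2+\|\operatorname{Cov}[\hat y]-\Gamma\|_F^2 .$$

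**Theorem 6.** *For arbitrary nondegenerate data and every $\gamma>0$, $m\ge0$ and $\nu\ge0$, each SOSP of $\ell_{\rm cycle}+\nu P_2$ is a global minimum. At such a point, $\operatorname{span}[F]$ is a leading $k$-dimensional eigenspace of $\Sigma$. The same holds when $\gamma$ is trainable.*

### 4.4 Limits of Distribution Matching

Matching one more moment changes the picture. Let $\mathcal D(\rho,\rho')\ge0$ vanish when $\rho=\rho'$, and suppose that $\mathcal D=0$ forces all moments of order at most three to agree. Assume that $\mathcal D$ is jointly continuous under weak convergence of laws supported in a common bounded set. Examples include Wasserstein distances of finite order, Gaussian-kernel MMD, and moment matching of any order at least three.

**Proposition 7.** *For every such $\mathcal D$ and all $n>k\ge1$, there is a rigid, independent affine surjective model with $\Sigma=I$ for which the following holds. For all $\gamma>0$, $m\ge0$ and $\nu>0$, the loss $\ell_{\rm cycle}+\nu\mathcal D(\operatorname{law}[\hat y],\rho^y)$ has at least $n!/(n-k)!-1$ non-global local minima with distinct $h^+$.*

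Theorem 3 applies to these same instances. For dependent factors there is a further obstacle, which no choice of penalty can remove.

**Proposition 8.** *Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm recovers the surjection of every rigid affine model. This holds even for $k=1$, with both laws given explicitly as finitely supported rational distributions (that of $y$ before standardization).*

### 4.5 Practical Implications

Theorem 6 explains the role of whitening. By itself, the cycle loss assigns the directions of largest variance to $\hat y$. Indeed, (9) below shows that the ground truth is stationary only if $A^\top B=0$, and a differentiable penalty minimized at the ground truth cannot change this. After whitening, all full-rank choices of $G$ have the same optimal cycle loss, so any positive penalty weight suffices.

The argument also reaches some nonlinear surjections. Suppose that $\Gamma\succ0$ and that the map $g$ of Proposition 2 is an affine function of a fixed square-integrable feature vector. Train on the whitened features, and compute $P$ with $d_{\mathcal X}$ and $d_{\mathcal Y}$. Lemma 13 and Proposition 2 then show that every SOSP recovers $g$.

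Our results do not bound training time or sample size. The penalty may be very flat for nearly symmetric data, and the kernel width and batch-size law in (2) were chosen for simplicity.

## 5 Conclusion

For affine models with independent factors, a convex penalty on unpaired minibatches gives CycleCVAE a landscape whose only second-order stationary points recover the true surjection. The remaining assumption, asymmetry, is necessary. For dependent factors, the constrained guarantee holds at every decoder variance and latent dimension, although the constraint is hard to meet. Quantitative curvature bounds for the penalty and its behavior with trained nonlinear decoders remain open.

# Supplementary Materials

The proofs are arranged as follows:

1. Section A proves Proposition 2.
2. Section B analyzes the cycle loss on arbitrary nondegenerate data.
3. Section C proves Theorem 3 and Corollary 4.
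4. Section D proves Theorems 5 and 6.
5. Section E proves Propositions 7 and 8.

## A Proof of Proposition 2

### A.1 Convexity

Let $\mathbb E_N$ denote expectation at batch size $N$, and let $T$ be an $N\times N$ matrix of independent standard normal variables. Since $e^{-\|H-H'\|_F^2/2}=\mathbb E_Te^{i\langle T,H-H'\rangle}$, the first term of (2) equals

$$\sum_{N\ge1}2^{-N}\,\mathbb E_T\big\|\mathbb E_N[\delta\,e^{i\langle T,H\rangle}]\big\|^2 .\tag{5}$$

This is an average of squared norms of affine functions of $h^+$, and it is at most $\mathbb E\|\delta\|^2$. The second term of (2) is a nonnegative, nondecreasing convex function of a convex function. Hence $P$ is finite, convex and nonnegative.

By continuity in $T$ and uniqueness of Fourier transforms, (5) vanishes exactly when $\mathbb E_N[\delta\mid H]=0$ for every $N$.

### A.2 The ground truth is a zero

Put $\tilde y_i=g(x_i)$ and $u_i=u(x_i)$. By (a),

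$$H_{ij}=d_{\mathcal Y}(\tilde y_i,\tilde y_j)^2+d_{\mathcal Y}(y_i,y_j)^2+\omega(u_i,u_j).$$

The batches $(\tilde y_i)$, $(y_i)$ and $(u_i)$ are independent, and the first two have the same law. Exchanging them shows that $(\tilde y_1-y_1,H)\overset{d}{=}(y_1-\tilde y_1,H)$. Thus (5) vanishes at $g$. So does the second term of (2), because $g(x)\sim\rho^y$.

### A.3 There is no other zero

Suppose that $P(h^+)=0$, and put $f=h^+-g$. Subtracting the two conditional moment identities gives $\mathbb E_N[f(x_1)\mid H]=0$ for all $N$.

Write $H=\Delta_N+\Delta_N^y$, where the summands are the squared-distance matrices of the two batches. For any $T$ with nonnegative entries, independence of the batches gives

$$0=\mathbb E_N\big[f(x_1)e^{-\langle T,H\rangle}\big]=\mathbb E_N\big[f(x_1)e^{-\langle T,\Delta_N\rangle}\big]\;\mathbb E_N\big[e^{-\langle T,\Delta^y_N\rangle}\big].$$

The last factor is positive. A finite signed measure on an orthant is determined by its Laplace transform, so $\mathbb E_N[f(x_1)\mid\Delta_N]=0$. For an infinite i.i.d. sequence $(x_i)$ with squared-distance array $\Delta_\infty$, martingale convergence now gives

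$$\mathbb E[f(x_1)\mid\Delta_\infty]=0 .$$

Let $(x_i')$ be a conditionally independent copy of $(x_i)$ given $\Delta_\infty$. Each sequence is i.i.d. from $\rho^x$, and the two have the same distance array. Almost surely, both are dense and their empirical measures converge weakly to $\rho^x$.

On this event, $x_i\mapsto x_i'$ is a well-defined isometry between dense subsets. By completeness it extends to an isometry $\sigma$ of $\mathcal X$ onto itself. It carries one sequence of empirical measures to the other, so it preserves $\rho^x$. By (b), $g(x_1')=g(x_1)$. Conditional independence therefore yields

$$\mathbb E[f(x_1)^\top g(x_1)]=\mathbb E[f(x_1)^\top g(x_1')]=\mathbb E\Big[\mathbb E[f(x_1)\mid\Delta_\infty]^\top\,\mathbb E[g(x_1')\mid\Delta_\infty]\Big]=0 .$$

It follows that $\mathbb E\|h^+(x)\|^2=\mathbb E\|y\|^2+\mathbb E\|f(x)\|^2$. The second term of (2) vanishes, so $f=0$ almost surely. ∎

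## B Optimization of the Cycle Loss

The data in this section are nondegenerate but otherwise arbitrary. Put

$$C=\gamma I+VV^\top,\qquad S=G\Sigma G^\top .$$

We repeatedly use the following consequence of the chain rule: an SOSP remains an SOSP when the loss is restricted to a smooth family of parameters through it.

### B.1 Optimization over the encoder

The loss is a convex quadratic in $(W_z,b_z)$ and has a single stationary point, a minimum, in each $s_j$. Stationarity in the encoder is thus equivalent to optimality, that is, to

$$\mu_z=V^\top C^{-1}\epsilon_x\ \text{ a.s.},\qquad s_j^2=\frac{\gamma}{\gamma+\|v_j\|^2}.\tag{6}$$

Substitution gives the reduced loss

$$\bar\ell=\mathbb E[\epsilon_x^\top C^{-1}\epsilon_x]+\sum_j\log\big(1+\|v_j\|^2/\gamma\big)+n\log\gamma+\ell_y .$$

The formulas in (6) are smooth in the other parameters. A given stationary encoder differs from them by an affine function that vanishes almost surely, and we may hold this difference fixed. Hence an SOSP of $\ell_{\rm cycle}$ yields an SOSP of $\bar\ell$ with the same value. This remains true if a penalty on $(G,b_y)$ is added, or if $(G,b_y)$ is frozen.

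### B.2 Optimization over $F$ and $b_x$

**Lemma 9.** *Suppose that $G$ has rank $k$ and $\bar\ell$ is stationary in $(F,b_x)$. Then $GF=I$, $\epsilon_y\equiv0$ and $G\epsilon_x\equiv0$. Moreover, $\epsilon_x$ is the residual of the affine least-squares regression of $x$ on $\hat y$.*

*Proof.* With $\dagger$ denoting the pseudoinverse, set

$$F_0=\Sigma G^\top S^\dagger+G^\dagger(I-SS^\dagger),\qquad b_0=c-F_0(Gc+b_y).$$

Since $\ker S=\ker\Sigma G^\top$, we have $F_0S=\Sigma G^\top$. So $(F_0,b_0)$ solves the least-squares normal equations and minimizes $\mathbb E[\epsilon_x^\top C^{-1}\epsilon_x]$. Also $GF_0=I$ and $Gb_0+b_y=0$, so the same choice makes $\epsilon_y\equiv0$.

The two convex quadratics in $\bar\ell$ thus have a common minimizer, and any stationary point of their sum minimizes both. In particular $\epsilon_y=0$ almost surely. As $\Gamma\succ0$, this gives $GF=I$ and $Gb_x+b_y=0$, and hence $G\epsilon_x\equiv0$. ∎

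### B.3 Excluding degenerate $G$

**Lemma 10.** *For any $C^2$ penalty $\Pi(G,b_y)$, every SOSP of $\ell_{\rm cycle}+\Pi$ has $S\succ0$.*

*Proof.* Let $a$ be any unit vector with $Sa=0$, so that $a^\top\hat y$ is almost surely a constant $\eta$. Let $w\in\ker G$, and define the affine function $\psi(x)=w^\top C^{-1}\epsilon_x(x)$. Consider the family

$$h_\alpha(y,z)=h(y,z)+\alpha(a^\top y-\eta)w,\qquad h^+_\beta(x)=h^+(x)+\beta\psi(x)a .$$

The linear part of $\psi$ takes the value $w^\top C^{-1}w$ at $w$. Almost surely, the residuals are therefore

$$
\begin{aligned}
\epsilon_x(\alpha,\beta)&=\epsilon_x-\beta\psi(x)Fa-\alpha\beta\,\psi(x)w,\\
\epsilon_y(\alpha,\beta)&=\epsilon_y-\beta\psi(Fy+b_x)a-\alpha\beta\,(w^\top C^{-1}w)(a^\top y-\eta)a .
\end{aligned}
$$

The matrix $C$ is constant, while $K$ and $\Pi$ depend only on $\beta$. Thus $\bar\ell+\Pi$ is constant along $\beta=0$. Its Hessian at the origin is positive semidefinite, so the mixed derivative vanishes there:

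$$\mathbb E[\psi(x)^2]+(w^\top C^{-1}w)\,\mathbb E\big[(a^\top y-\eta)\,a^\top K^{-1}\epsilon_y\big]=0 .\tag{7}$$

Suppose first that $G$ has rank less than $k$. Choose $a$ with $a^\top G=0$, and choose $w\ne0$, which is possible because $k\le n$. Then $Ka=\gamma a$ and $a^\top\epsilon_y=a^\top y-\eta$. The last expectation in (7) is at least $a^\top\Gamma a/\gamma>0$, a contradiction.

Hence $G$ has rank $k$, and Lemma 9 gives $\epsilon_y\equiv0$ and $\epsilon_x\in\ker G$. If $S$ were singular, (7) would give $w^\top C^{-1}\epsilon_x=0$ almost surely for each $w$ in a basis of $\ker G$. Then $\epsilon_x^\top C^{-1}\epsilon_x=0$, so $\epsilon_x=0$ almost surely. This makes $\Sigma=FSF^\top$ have rank less than $k$, contradicting nondegeneracy. ∎

### B.4 Optimization over $V$

When $S\succ0$, define $R=\Sigma-\Sigma G^\top S^{-1}G\Sigma$, with eigenvalues $\tau_1\ge\tau_2\ge\cdots$. All eigenvalue lists are padded with zeros. Let $\chi(t)=t$ for $t\le1$ and $\chi(t)=1+\log t$ for $t>1$, and put

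$$\Psi_\gamma(\tau)=(n+k)\log\gamma+\sum_{j\le m}\chi(\tau_j/\gamma)+\sum_{j>m}\tau_j/\gamma .$$

**Lemma 11.** *Fix $(G,b_y)$ with $S\succ0$. Every SOSP of $\ell_{\rm cycle}$ in the remaining parameters minimizes it over those parameters, with value $\Psi_\gamma(\tau)$. It satisfies (6) and*

$$F=\Sigma G^\top S^{-1},\qquad b_x=c-F(Gc+b_y),\qquad GV=0 .$$

*Up to order, the nonzero columns of $V$ are $(\tau_j-\gamma)^{1/2}q_j$ for those $j\le m$ with $\tau_j>\gamma$, where the $q_j$ are corresponding orthonormal eigenvectors of $R$.*

*Proof.* Lemma 9 gives the formulas for $F$ and $b_x$. Thus $\epsilon_x=(I-FG)(x-c)$ has second moment $R$, and $GR=0$. As a function of $V$,

$$\bar\ell=\operatorname{tr}[C^{-1}R]+\sum_j\log(d_j/\gamma)+\log\det K+n\log\gamma,\qquad d_j=\gamma+\|v_j\|^2 .$$

*The columns are orthogonal.* Right-multiply $V$ by a rotation through angle $t$ in coordinates $i,j$. This fixes $C$ and $K$. The inner product $p(t)=v_i(t)^\top v_j(t)$ satisfies $p''=-4p$, and the determinant $d_id_j-p^2$ is a positive constant. So the varying part of the loss is $\log(\text{const}+p^2)$. If $p(0)\ne0$, stationarity gives $p'(0)=0$, and then $(p^2)''(0)=-8p(0)^2<0$. This is impossible at an SOSP. Hence the columns are orthogonal and $Cv_j=d_jv_j$.

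*The two cycles decouple.* Stationarity in $V$ now reads

$$C^{-1}V-C^{-1}RC^{-1}V+G^\top K^{-1}GV=0 .$$

Multiplying on the left by $GC$ gives $(K+GCG^\top)K^{-1}GV=0$, so $GV=0$. The displayed equation then reduces to $Rv_j=d_jv_j$.

*The largest eigenvalues are used.* For any $V$ with orthogonal columns and $GV=0$,

$$\bar\ell=(n+k)\log\gamma+\frac{\operatorname{tr}R}{\gamma}+\sum_j\Big[\log\frac{d_j}\gamma-\frac{v_j^\top Rv_j}{\gamma d_j}\Big].\tag{8}$$

Suppose that a unit eigenvector $q$ of $R$ is orthogonal to all columns and has eigenvalue $\tau>d_j$ for some $j$. Then $q\in\operatorname{span}[R]\subseteq\ker G$, so (8) still applies after replacing $v_j$ by $v_j+tq$. The loss changes by

$$t^2\,\frac{d_j-\tau}{\gamma d_j}+O(t^4),$$

which is impossible at an SOSP. Therefore no unused eigenvalue exceeds a used one, and none exceeds $\gamma$ if some column is zero. This gives the stated columns, and (8) evaluates to $\Psi_\gamma(\tau)$.

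Finally, $\ell_y\ge k\log\gamma$, so $V$ is bounded on every sublevel set of $\bar\ell$. Since $S\succ0$, so are $F$ and $b_x$. A minimizer therefore exists. It is an SOSP, so the minimum value is $\Psi_\gamma(\tau)$. ∎

### B.5 The optimal value

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$.

**Lemma 12.** *For all parameter values, $\ell_{\rm cycle}\ge\ell^*(\gamma):=\Psi_\gamma(\lambda_{k+1},\lambda_{k+2},\dots)$.*

*Proof.* If $S\succ0$, then $\Sigma-R$ has rank $k$, so Weyl's inequality gives $\tau_j\ge\lambda_{k+j}$. The bound follows from Lemma 11, because $\Psi_\gamma$ is nondecreasing in each argument. Matrices $G$ with $S\succ0$ are dense since $r\ge k$, and continuity covers the rest. ∎

## C Proofs of Theorem 3 and Corollary 4

### C.1 Whitened data with a convex penalty

**Lemma 13.** *Suppose that the data are nondegenerate with $\Sigma=I$, and that $\Pi(G,b_y)$ is convex and $C^2$. Then every SOSP of $\ell_{\rm cycle}+\Pi$ globally minimizes both summands.*

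*Proof.* By Lemma 10, $S\succ0$. The matrix $R$ is then the orthogonal projector onto $\ker G$, so Lemma 11 gives $\ell_{\rm cycle}=\ell^*(\gamma)$. By Lemma 12 this is the global minimum of $\ell_{\rm cycle}$, whose gradient must vanish. Hence $\nabla\Pi=0$, and convexity finishes the proof. ∎

### C.2 Final pieces for Theorem 3

Since $\Sigma=[A,B][A,B]^\top$, the square matrix $[A_0,B_0]=L^\dagger[A,B]$ is orthogonal. Moreover,

$$\xi=A_0y+B_0u,\qquad LA_0=A,\qquad LB_0=B .$$

We apply Proposition 2 on the support of $\xi$, with $g(\xi)=A_0^\top\xi$. Condition (a) follows from independence and the identity $\|\xi-\xi'\|^2=\|y-y'\|^2+\|u-u'\|^2$. For (b), recall that an isometry between subsets of Euclidean space extends to a Euclidean motion. If it preserves the law of $\xi$, it fixes the mean $0$ and is therefore orthogonal. Asymmetry then gives $g\circ\sigma=g$.

Thus $P$ is a convex $C^2$ function of $(G,b_y)$ whose unique minimizer is $(A_0^\top,0)$. Completing this pair with optimal remaining parameters attains the lower bound $\ell^*(\gamma)$ on the total loss. By Lemma 13, every SOSP is global and has $(G,b_y)=(A_0^\top,0)$. Lemma 11 gives $F=A_0$, $b_x=0$ and $R=B_0B_0^\top$, which proves (3).

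Now let $\gamma<1$ and $m\ge r-k$. Lemma 11 gives exactly $r-k$ nonzero columns, with $VV^\top=(1-\gamma)B_0B_0^\top$. By (6), each zero column has encoder mean $0$ and variance $1$. Since $\epsilon_x=B_0u$ and $CB_0=B_0$, we also have $V\mu_z=(1-\gamma)B_0u$. This proves (4).

For the converse, let $Q$ violate asymmetry, and put $(y',u')=Q(y,u)$. This pair has the law of $(y,u)$, and

$$x=[A,B]Q^\top(y',u')+c .$$

We obtain an independent affine model with the same marginals. The first $k$ rows of $Q$ differ from $[I,0]$, so $y'\ne y$ with positive probability. ∎

### C.3 Proof of Corollary 4

Almost surely, for all large $M$, the empirical data are nondegenerate and the sample covariance of $x$ has the same range as $\Sigma$. The empirical penalty $P_M$ is convex by Proposition 2. Lemma 13 then shows that every SOSP is global and minimizes $P_M$.

The problem is equivariant under orthogonal changes of the whitened coordinates, so we may choose the empirical whitening factors to converge to $L$. The empirical laws of the whitened data and of $y$ then converge weakly, together with their second moments.

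For each $N$, the coefficients of the quadratic part of $P_M$ are integrals, against products of these laws, of continuous functions with at most quadratic growth. They therefore converge. They are also bounded in terms of second moments, uniformly in $N$. Hence $P_M\to P$ pointwise, and locally uniformly by convexity.

Fix any sphere centered at $(A_0^\top,0)$. Eventually the minimum of $P_M$ on this sphere exceeds its value at the center, so by convexity all minimizers lie inside it. Thus $(G,b_y)\to(A_0^\top,0)$. Finally, Lemma 11 gives $F=G^\top(GG^\top)^{-1}\to A_0$ and $b_x=-Fb_y\to0$. ∎

## D Proofs of Theorems 5 and 6

### D.1 Proof of Theorem 5

We have $\hat y=GAy+GBu+Gc+b_y$. At a feasible point, equality of means gives $b_y=-Gc$, and rigidity up to relabeling gives $GB=0$. Equality of covariances then shows that $O=GA$ is orthogonal. Consequently,

$$S=I,\qquad \Sigma G^\top=AO^\top,\qquad R=BB^\top .$$

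The constraint involves only $(G,b_y)$, so a constrained local minimum is an SOSP in the other parameters. Lemma 11 gives the stated formulas. It also shows that the loss equals $\Psi_\gamma(\sigma_1^2,\sigma_2^2,\dots)$, which is the optimal value for every feasible $(G,b_y)$. ∎

### D.2 Proof of Theorem 6

Consider an SOSP. By Lemma 10, the conclusions of Lemma 11 apply. In particular, $\ell_y$ takes its smallest possible value $k\log\gamma$, so its gradient vanishes.

*Removing the penalty.* For an invertible affine map $\pi$ of $\mathbb R^k$, replace $h^+$ by $\pi\circ h^+$ and $h(y,z)$ by $h(\pi^{-1}y,z)$. This relabeling preserves $\epsilon_x$, $V$, and the identities $\epsilon_y\equiv0$ and $GV=0$. It therefore preserves $\bar\ell$. If $\nu>0$, stationarity in $\pi$ gives $\mathbb E\hat y=\mathbb Ey$ and $(S-\Gamma)S=0$. Thus $S=\Gamma$, so both $P_2$ and its gradient vanish.

*First-order condition.* Since $\mathbb E[\epsilon_xx^\top]=R$, stationarity in $G$ gives $F^\top C^{-1}R=0$. By Lemma 11, $C$ and $R$ commute, so

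$$RF=0 .\tag{9}$$

As $\Sigma=FSF^\top+R$, the $k$-dimensional space $E=\operatorname{span}[F]$ is invariant under $\Sigma$. The matrix $R$ vanishes on $E$ and agrees with $\Sigma$ on $E^\perp$.

*Second-order condition.* Suppose that unit eigenvectors $p\in E$ and $q\in E^\perp$ of $\Sigma$ have eigenvalues $\lambda<\lambda'$, respectively. Let $Q_t$ rotate their plane through angle $t$, and define

$$h_t^+(x)=h^+\big(c+Q_t^\top(x-c)\big),\qquad h_t(y,z)=c+Q_t\big(h(y,z)-c\big).$$

This preserves $\ell_y$ and the column norms of $V$. The remaining term of $\bar\ell$ becomes

$$\operatorname{tr}[ZQ_t^\top\Sigma Q_t],\qquad Z=(I-FG)^\top C^{-1}(I-FG).$$

The matrix $Z$ is positive semidefinite with kernel $E$. Hence $\bar\ell$ changes by

$$-(\lambda'-\lambda)\,(q^\top Zq)\sin^2t,$$

which has negative second derivative at $0$.

If $\nu>0$, let $S_t$ be the covariance of $h_t^+(x)$, and also relabel by $\Gamma^{1/2}S_t^{-1/2}$ about the mean. This map is smooth near $t=0$, equals the identity at $t=0$, and keeps $P_2=0$ without changing $\bar\ell$.

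In either case we contradict the SOSP condition. So $E$ is a leading eigenspace and $\tau_j=\lambda_{k+j}$. The total loss equals $\ell^*(\gamma)$, which is globally minimal by Lemma 12.

*Trainable variance.* A joint SOSP with variance $\gamma_0$ is an SOSP at fixed $\gamma_0$, so its value is $\ell^*(\gamma_0)$. Each function $t\mapsto\chi(\tau e^{-t})$ is convex and $C^1$, so $\ell^*$ is convex and $C^1$ in $\log\gamma$. With the other parameters frozen, the loss lies above $\ell^*$, touches it at $\gamma_0$, and is stationary there. Thus $\ell^*$ is stationary at $\gamma_0$, and hence minimal. ∎

## E Proofs of Propositions 7 and 8

### E.1 Proof of Proposition 7

Let $x$ have independent standardized Bernoulli$(p_j)$ coordinates, with $0<p_j<1/2$. Let $y$ consist of the first $k$ coordinates and $u$ of the rest. The skewness

$$\kappa_j=\frac{1-2p_j}{\sqrt{p_j(1-p_j)}}$$

is positive and strictly decreasing in $p_j$. The penalty $\mathcal D_p(G,b_y)$ is jointly continuous in $(p,G,b_y)$. At any of its zeros,

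$$b_y=0,\qquad GG^\top=I,\qquad \sum_jG_{ij}^3\kappa_j=\kappa_i\quad(i\le k).\tag{10}$$

First take all $p_j=1/3$. A unit vector whose cubed entries sum to $1$ is a standard basis vector. So the zeros are exactly the $n!/(n-k)!$ ordered selections of $k$ coordinates.

Surround these zeros by disjoint closed balls on which $G$ has rank $k$. On the boundary of each ball, the minimum of the penalty strictly exceeds its value at the center. By uniform continuity, this persists for some $p_1<\dots<p_n$ close to $1/3$. For this choice, each ball contains an interior local minimizer of $\mathcal D_p$.

Now $\kappa_1>\dots>\kappa_n>0$. In (10), the first row of $G$ must be $e_1^\top$. The second row is orthogonal to it and so must be $e_2^\top$, and so on. Thus the ground truth is the only zero, and the model is rigid. The local minimizers in all the other balls have positive penalty.

Complete each local minimizer with optimal remaining parameters. Since $\Sigma=I$, Lemmas 11 and 12 show that $\ell_{\rm cycle}$ then takes its global minimum. Each resulting point is a local minimum of the sum, for every $\nu>0$. All but one have larger loss than the ground truth. ∎

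### E.2 Proof of Proposition 8

We use the theorem of Valiant and Vazirani (1986). If a polynomial-time algorithm finds the satisfying assignment of every Boolean circuit that has exactly one, then $\mathrm{NP}=\mathrm{RP}$.

Take such a circuit, built from NAND gates, with $n\ge2$ wires and output wire $o$. For binary wire values, a gate with inputs $i,j$ and output $l$ is satisfied exactly when

$$w_i+w_j+2w_l-2\in\{0,1\}.$$

Form a list of $J$ points in $\mathbb R^n$, consisting of all the $e_i$ and one point $e_i+e_j+2e_l-2e_o$ for each gate. Let $\rho^x$ place mass $3/5$ at $0$, mass $3/10$ at $e_o$, and a further mass $1/(10J)$ at each listed point. Its covariance is nonsingular.

Let $w$ be the wire values of the satisfying assignment. Then $y_0=w^\top x$ is Bernoulli, with parameter $3/10+t/(10J)$ for some $t\in\{0,\dots,J\}$.

Consider any affine function of $x$ with this law. It takes values in $\{0,1\}$ on the support, and the two large masses force the value $0$ at the origin and $1$ at $e_o$. Its coefficients are therefore binary, satisfy every gate, and give output $1$. By uniqueness they equal $w$. Standardizing $y_0$ and completing it to whitened coordinates $(y,u)$ thus gives a rigid affine surjective model.

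A polynomial-time recovery algorithm could be run, with its time bound enforced, on each of the $J+1$ candidate values of $t$. Checking the outputs against the circuit would find the satisfying assignment in polynomial time. ∎
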